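# Monotonicity and Reciprocity Are the Only Obstructions to Universality in Nonlinear Resistive Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circuit of monotone elements has a unique operating point, which can be computed efficiently. Scaled relative graphs place transistors and tunnel diodes in larger operator classes, and it is natural to ask which guarantees extend to those classes. We answer this question for arbitrary finite libraries of Lipschitz passive multi-terminal elements, interconnected by wires, positive resistors and constant sources. First, every nonmonotone element yields a one-port with negative differential resistance. This is a converse of the uniqueness theorem of Duffin and Minty. Second, a library approximates every continuous multiport characteristic if and only if it contains a nonmonotone element and a nonreciprocal element. Third, computing an operating point is PPAD-complete for all such libraries, even at constant accuracy. The problem is polynomial for monotone libraries and CLS-complete for the remaining piecewise affine ones. In particular, the Ebers–Moll transistor is universal for every positive current ratio, however small.

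## 1. Introduction

Monotone operator theory has regained a central place in circuit analysis. By the theorems of Duffin and Minty [1, 2], any interconnection of monotone elements is monotone, and its operating point is essentially unique. Splitting methods turn this into algorithms that converge for every topology [3, 4].

The elements that amplify and switch are not monotone. Using the scaled relative graph (SRG) [5], Quan, Evens, Sepulchre and Patrinos [6] showed that tunnel diodes are *semimonotone* and that the Ebers–Moll transistor is *angle-bounded*. The angle is $\frac\pi2+\arctan\alpha$, where $\alpha$ is the larger current ratio. They combined this with [7] to solve a common-emitter amplifier by the Chambolle–Pock algorithm, provided that the surrounding resistors compensate for the transistor. Related splitting results appear in [8].

It has remained unclear whether any nonmonotone class admits guarantees for all topologies. This is plausible because real interconnections are restrictive. An ideal transformer can expose any active direction of a multi-terminal element, but wires and positive resistors might fail to do so when $\alpha$ is small. Classical uniqueness theory [9, 10, 11] does not decide the matter, since it fixes the topology and varies the parameters. Known negative-resistance designs [12, 13] concern specific devices. Likewise, resistive networks are known to be universal approximators when ideal amplifiers are available [14], and not to be universal when all elements are monotone [15].

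Here we fix the elements and vary the topology. Two properties are classically preserved under interconnection: monotonicity and reciprocity [16]. We prove that a library lacking both can imitate any characteristic. This is an analog counterpart of Post's completeness criterion for Boolean gates [17].

The contributions are the following.

1. All circuits over a library have a unique operating point if and only if all its elements are monotone (Theorem 3.2). No transformers or controlled sources are used.
2. A library approximates every continuous multiport if and only if it is neither monotone nor reciprocal (Theorem 4.5).
3. The same two properties determine the complexity of computing an operating point (Theorem 5.2). Consequently, every angle-bounded or semimonotone class that is not monotone contains an element for which the problem is PPAD-complete (Corollary 5.5).

Hardness is to be expected for high-gain transistors, which implement logic gates. The difficulty is to treat an arbitrary element, whose activity may be arbitrarily weak and about which almost nothing is known away from one bias point.

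### 1.1. Notation

The Euclidean norm is $\|\cdot\|$, and $\mathrm{id}$ is the identity map. A possibly nonsymmetric matrix $Y$ is positive semidefinite if $\langle\xi,Y\xi\rangle\ge0$ for all $\xi$. If the variables of a map $F$ are split as $(x,z)$, then $F_x$ and $F_z$ denote the corresponding blocks of *components*. Derivatives are written with a prime. For $\delta>0$, let
$$
\operatorname{Sgn}_\delta(t):=\begin{cases}\{\operatorname{sign}t\}&\text{if }|t|\ge\delta,\\ [-1,1]&\text{otherwise.}\end{cases}
$$

## 2. Libraries and circuits

An element with terminals $0,\dots,m$ maps the voltages of terminals $1,\dots,m$, measured from terminal $0$, to the currents entering them.

**Definition 2.1.** An *element* is a Lipschitz map $T:\mathbb R^m\to\mathbb R^m$ such that, for some $c\ge0$,
$$
\langle v,T(v)\rangle\ge-c(1+\|v\|)\qquad\forall v\in\mathbb R^m.\tag{1}
$$
It is *reciprocal* if it is a gradient. A *library* $\mathcal L$ is a finite set of elements. A library is monotone, or reciprocal, if all its elements are.

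Condition (1) holds for passive devices, also after biasing by constant sources. Set-valued and exponential transistor models become Lipschitz when their leads have positive resistance (Example 5.3). By mollification, an element is monotone if and only if its Jacobian is positive semidefinite wherever it exists. It is reciprocal if and only if its Jacobian is symmetric wherever it exists.

**Definition 2.2.** A *circuit* over $\mathcal L$ has nodes with potentials $x_1,\dots,x_n$ and a ground with potential $x_0=0$. Its *nodal map* is
$$
F(x)=\sum_e L_e^\top T_e(L_ex+a_e)+Wx-s.\tag{2}
$$
Here $T_e\in\mathcal L$ has its terminals attached to nodes $n_0,\dots,n_m$, not necessarily distinct, and $L_ex=(x_{n_k}-x_{n_0})_{k=1}^m$. The vectors $a_e$ and $s$ represent series voltage sources and current sources. The matrix $W$ is the grounded Laplacian of a network of positive resistors that connects every node to ground. An *operating point* is a zero of $F$.

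The matrix $W$ is positive definite. Hence (1) and Lipschitz continuity give, for some $c'$,
$$
\langle x,F(x)\rangle\ge\lambda_{\min}(W)\|x\|^2-c'(1+\|x\|).\tag{3}
$$
By Brouwer's theorem, every circuit has an operating point. Holding some nodes at fixed potentials produces another circuit, because it amounts to grounding them and changing the sources.

We will use subcircuits whose internal state is determined by their terminal voltages.

**Definition 2.3.** A map $\Phi$ is *realizable* over $\mathcal L$ if there are a circuit with nodes split as $(x,z)$, a Lipschitz map $\zeta$ and a constant $C$ such that
$$
F(x,\zeta(x))=(\Phi(x),0),\qquad\|z-\zeta(x)\|\le C\|F_z(x,z)\|\qquad\forall x,z.
$$
The nodes $z$ are called *hidden*. A realizable map on $\mathbb R$ is a *one-port*.

Realizable maps obey the following calculus rules.

**Proposition 2.4.**

(i) A realizable map is an element, and $\|F_x(x,z)-\Phi(x)\|\le C'\|F_z(x,z)\|$ for some $C'$.

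(ii) A map of the form (2), with each $T_e$ realizable or in $\mathcal L$, is realizable if every node is connected to ground through resistors and realizable maps.

(iii) Let $\Phi(x,y)$ be realizable, with $\Phi_y$ strongly monotone in $y$ uniformly in $x$. If $y(x)$ is the zero of $\Phi_y(x,\cdot)$, then $x\mapsto\Phi_x(x,y(x))$ is realizable.

*Proof.* For (i), use that $F$ and $\zeta$ are Lipschitz, and evaluate (3) at $(x,\zeta(x))$. For (ii), substitute the subcircuits, with disjoint sets of hidden nodes. A voltage source in series with a resistor only changes $s$. For (iii), the map $y(\cdot)$ is Lipschitz and $\|y-y(x)\|$ is at most a multiple of $\|\Phi_y(x,y)\|$. By (i), this is at most a multiple of $\|F_y\|+\|F_z\|$. The same bound follows for $\|z-\zeta(x,y(x))\|$. ∎

## 3. Negative resistance from nonmonotone elements

We first need a global inversion result. It is a Lipschitz version of the ratio condition of Fujisawa and Kuh [18], and we include a proof.

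**Lemma 3.1.** Let $H:\mathbb R^d\to\mathbb R^d$ be $\ell$-Lipschitz. Suppose that the leading principal minors of $H'$ are at least $c>0$ almost everywhere. Then $H$ is a bijection, and $H^{-1}$ has a Lipschitz constant depending only on $d$, $\ell$ and $c$.

*Proof.* Let $\Psi_k(x)=(H_1(x),\dots,H_k(x),x_{k+1},\dots,x_d)$, so that $\Psi_0=\mathrm{id}$ and $\Psi_d=H$. Suppose that $\Psi_{k-1}$ is a bi-Lipschitz bijection. Then $\Psi_k\circ\Psi_{k-1}^{-1}$ is Lipschitz and changes only the $k$th coordinate.

Bi-Lipschitz maps preserve null sets, so the chain rule applies almost everywhere. The $k$th partial derivative of that coordinate is therefore a ratio of consecutive leading minors, which is at least $c/\ell^{k-1}$. By Fubini's theorem and continuity, the coordinate increases at least at this rate on every line parallel to the $k$th axis. Thus $\Psi_k$ is a bi-Lipschitz bijection, with constants depending only on $d,\ell,c$. ∎

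The next theorem has two ingredients. A ring of copies of an element plays the role of a transformer. A minimal subset of its nodes then yields a one-port with a unique internal state.

**Theorem 3.2.** For any library $\mathcal L$, the following are equivalent.

(i) $\mathcal L$ is monotone.

(ii) Every circuit over $\mathcal L$ has exactly one operating point.

(iii) Every one-port over $\mathcal L$ is nondecreasing.

*Proof.* Under (i), the map (2) is strongly monotone, which gives (ii).

Suppose that a one-port satisfies $f(v)>f(v')$ for some $v<v'$. Add a parallel conductance $(f(v)-f(v'))/(v'-v)$. The total current is then the same at $v$ and $v'$, so a suitable current source gives two operating points. Hence (ii) implies (iii).

It remains to construct a one-port that is not nondecreasing from a nonmonotone $T\in\mathcal L$.

*Step 1: the ring.* Choose $a$ such that $Y=T'(a)$ exists and is not positive semidefinite. By density and scaling, there is $\xi\in\mathbb Z^m$ with $\langle\xi,Y\xi\rangle<0$. Put $\xi_0=0$.

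Index $N$ nodes by $\mathbb Z/N\mathbb Z$. For each node $k$ and each sign, insert a copy of $T$ with bias $a$ and with terminal $l$ at node $k\pm\xi_l$. Let $H$ be the sum of their contributions to (2), and let $J=H'(0)$.

The construction is invariant under rotations and under $k\mapsto-k$. Hence $J$ is circulant and symmetric. Take $\omega=2\pi/N$, $x_k=e^{i\omega k}$ and $d_l=e^{i\omega\xi_l}-1$. Then
$$
\frac1N\,x^*Jx=2\operatorname{Re}(d^*Yd)=2\omega^2\langle\xi,Y\xi\rangle+O(\omega^3),
$$
which is negative for large $N$. Being symmetric, $J$ then has a negative principal minor.

*Step 2: a minimal set of nodes.* For a set $S$ of nodes, let $H^{S,o}$ be the map on $\mathbb R^S$ obtained by holding the other nodes at potentials $o$ and keeping the components in $S$. Call $S$ *critical* if, for some $o$, the map $H^{S,o}$ has a Jacobian with negative determinant at some point. Step 1 provides a critical set. Choose an inclusion-minimal one, with offset $o$ and point $x^\circ$.

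Let $S'\subsetneq S$, and let $o'$ be arbitrary. Every principal submatrix of a Jacobian of $H^{S',o'}$ is the Jacobian of a further restriction. By minimality, its determinant is nonnegative. Therefore, for $\epsilon>0$, all principal minors of order $k$ of the Jacobians of $H^{S',o'}+\epsilon\,\mathrm{id}$ are at least $\epsilon^k$.

*Step 3: elimination.* Consider the circuit $F=H^{S,o}+\epsilon\,\mathrm{id}-s$. Choose $\epsilon>0$ so small that $\det F'(x^\circ)<0$, and choose $s$ so that $F(x^\circ)=0$. Keep one node $v$ as the terminal and hide the others, $z$.

For every $v$, Step 2 and Lemma 3.1 show that $F_z(v,\cdot)$ is a bijection with a Lipschitz inverse, uniformly in $v$. Its zero $\zeta(v)$ is thus Lipschitz in $v$, and $f(v)=F_v(v,\zeta(v))$ is realizable.

Write $x^\circ=(v^\circ,\zeta(v^\circ))$ and $A=F'(x^\circ)$. A first-order expansion gives the Schur complement
$$
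f'(v^\circ)=\frac{\det A}{\det A_{zz}}<0,
$$
where the denominator is $1$ if there are no hidden nodes. ∎

The one-port of Theorem 3.2 can be calibrated to cancel any conductance. What remains is monotone and almost flat at the origin.

**Corollary 3.3.** Let $\mathcal L$ be nonmonotone and let $\gamma,\delta>0$. There is an odd, nondecreasing, Lipschitz function $\psi$, differentiable at $0$, such that
$$
\psi'(0)\le\delta,\qquad\liminf_{x\to\infty}\frac{\psi(x)}x\ge\gamma,
$$
and $\psi-\gamma'\mathrm{id}$ is realizable for every $\gamma'\le\gamma$.

*Proof.* Let $f$ be a one-port that is not nondecreasing. Put $g=-\operatorname{ess\,inf}f'>0$, so that $h=f+g\,\mathrm{id}$ is nondecreasing. Choose an integer $N$ with $2Ng\ge\gamma$, and a point $a$ with $h'(a)\le\delta/(2N)$. Define
$$
\psi(x)=N\big(h(a+x)-h(a-x)\big).\tag{4}
$$
Connecting $N$ biased copies of $f$ in each orientation realizes
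$$
N\big(f(a+x)-f(a-x)\big)=\psi(x)-2Ngx.
$$
A parallel resistor then gives $\psi-\gamma'\mathrm{id}$. By (1), the left-hand side is bounded below as $x\to\infty$, which proves the growth estimate. ∎

## 4. Complete libraries

In Sections 4.1 and 4.2, the library $\mathcal L$ is neither monotone nor reciprocal. The two properties may fail for the same element or for different ones.

### 4.1. Couplers

A coupler passes a signal from one node to another with almost no reaction in the opposite direction. It is important below that $\Lambda$ is independent of the accuracy and of the range.

**Proposition 4.1.** There is $\Lambda>0$ with the following property. For all $\delta,X>0$, there are $\gamma_1,\gamma_2\in\mathbb R$ and a realizable map
$$
(x_1,x_2)\mapsto(\gamma_1x_1,\ \gamma_2x_2+x_1)+e(x)\tag{5}
$$
such that $\|e(x)\|_\infty\le\Lambda\|x\|_\infty$ for all $x$, and $\|e(x)\|_\infty\le\delta\|x\|_\infty$ whenever $\|x\|_\infty\le X$.

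*Proof.* Bias a nonreciprocal element at a point where its Jacobian $Y$ is not symmetric. Number its terminals so that $Y_{21}>Y_{12}$. Attach terminals $1$ and $2$ to two nodes, and ground the others.

By Corollary 3.3, every real number is the derivative at $0$ of some one-port. Connect a one-port with derivative $Y_{12}$ between the two nodes. Add large grounded conductances and suitable current sources. This realizes a strongly monotone map $E$ with
$$
E(0)=0,\qquad E'(0)=\begin{pmatrix}a_1&0\\ Y_{21}-Y_{12}&a_2\end{pmatrix},\qquad a_1,a_2>0.
$$
Its inverse $Z$ is monotone, Lipschitz and differentiable at $0$. The matrix $Z'(0)$ is lower triangular, with off-diagonal entry $-\beta<0$.

Connect each of the two nodes to a new terminal through a resistance $r$, and hide the old nodes by Proposition 2.4(iii). The terminal voltages $x$ and currents $j$ satisfy $x=rj+Z(j)$. Monotonicity gives $\|j\|\le\|x\|/r$.

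Take $N$ copies in parallel, with $r^2=N\beta$. Their total current is
$$
Nj=\frac r\beta\,x-\frac1\beta Z'(0)x+e(x),\qquad\beta e(x):=Z'(0)x-rZ(j).
$$
This has the form (5), and $\beta\|e(x)\|\le2\operatorname{Lip}(Z)\|x\|$ for every $N$. Moreover,
$$
\beta e(x)=Z'(0)Z(j)-r\big(Z(j)-Z'(0)j\big).
$$
As $N\to\infty$, both terms are $o(1)\|x\|$, uniformly on bounded sets. ∎

### 4.2. Comparators

We require a comparator to satisfy its estimates for *all* node potentials. This excludes unintended operating points when comparators are interconnected.

**Definition 4.2.** Let $p,\delta>0$, $w\in(0,\infty)^k$, $b\in\mathbb R$ and $\sigma\in\{\pm1\}$. Consider a circuit with input nodes $u\in\mathbb R^k$, output node $y$ and internal nodes $z$. It is a *$(w,b,\sigma)$-comparator of level $p$ and accuracy $\delta$* if, for some $C$ and all $(u,y,z)$,
$$
\begin{gathered}
\operatorname{dist}\big(y,\ \sigma p\operatorname{Sgn}_\delta(\langle w,u\rangle+b)\big)\le\delta\Theta,\\
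\|F_u\|_\infty\le\delta\Theta,\qquad\|z\|_\infty\le C\Theta,
\end{gathered}\tag{6}
$$
where $\Theta:=1+\|u\|_\infty+|F_y|+C\|F_z\|_\infty$.

**Proposition 4.3.** There is $p>0$, depending only on $\mathcal L$, such that comparators of level $p$ exist for all $w,b,\sigma,\delta$.

The circuit consists of a chain of couplers, which amplifies the sign of the input, followed by a limiter, which fixes the output level. Each limiter stage is much smaller than the preceding one. Decreasing weights of this kind go back to Krentel and are also used in [19].

*Proof.* We may assume $\delta\le1$. It suffices to construct a realizable map $F$ satisfying (6). Indeed, by Definition 2.3 and Proposition 2.4(i), the effect of its hidden nodes is absorbed by enlarging $C$.

*Step 1: constants depending only on $\mathcal L$.* Apply Corollary 3.3 with parameters $(2\Lambda+4,\frac1{16})$ to obtain $\psi_0$. Choose $X\ge1$ such that
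$$
\psi_0(x)\ge(2\Lambda+3)x\qquad\forall x\ge X.\tag{7}
$$
The function $\lambda=\psi_0+\frac18\mathrm{id}$ is an odd increasing bijection with an $8$-Lipschitz inverse. Since $\lambda'(0)<1$ and $\lambda(X)>X$, it has a smallest positive fixed point $p$, and $p<X$. The iterates $\lambda^{-M}$ of its inverse preserve $[-p,p]$ and converge to $p$ on $(0,p]$.

Put $\delta_0=\frac1{400}$, and fix the coupler of Proposition 4.1 for $(\delta_0,X)$. Apply Corollary 3.3 with parameters $(|\gamma_1|+|\gamma_2|+1,\frac1{32})$ to obtain $\psi_1$. Let $\varphi=\lambda+\psi_1$. Since $\varphi'(0)\le\frac7{32}$, there is $t\in(0,X]$ such that
$$
\frac{\varphi(x)}x\ge\frac18\quad(x\ne0),\qquad\frac{\varphi(x)}x\le\frac14\quad(0<|x|\le t).\tag{8}
$$

*Step 2: parameters.* Put $\kappa=p/X$ and $\Theta_0=4X/\delta$. Choose, in this order:

- $\omega>0$ with $\omega(\|w\|_1+|b|)(1+X)\le\delta$;
- an integer $M\ge1$ with $\lambda^{-M}(\kappa t)\ge p-\delta/2$;
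- an integer $Q\ge\max\{\Theta_0,\ 4X/(\delta_0t),\ 2\cdot8^{M+1}(2X+\Theta_0)/\delta\}$, and set $\nu=\omega/Q^{M+1}$;
- an integer $K\ge2$ with $(-1)^{K+1}=\sigma$ and $2^{-K}t\le\nu\delta$, and set $t_k=2^{k-K}t$;
- $C=\max\{X,\ 2\Theta_0/(\delta_0t_0)\}$.

*Step 3: the circuit.* Besides the inputs, take nodes $z_1,\dots,z_K$ and $y_1,\dots,y_M$. The output is $y=y_M$, and the others are internal. Insert:

- a conductance $\omega w_j$ from each $u_j$ to $z_1$, and a current source $\omega b$ into $z_1$;
- $Q^{M+1}$ couplers on each pair $(z_k,z_{k+1})$;
- a conductance $\kappa Q^M$ from $z_K$ to $y_1$, and a conductance $Q^{M+1-l}$ from $y_{l-1}$ to $y_l$ for $l\ge2$;
- from $y_l$ to ground, $Q^{M+1-l}$ copies of $\lambda-\mathrm{id}$, or of $\lambda-\kappa\,\mathrm{id}$ if $l=1$;
- from $z_k$ to ground, $Q^{M+1}$ copies of $\varphi-\gamma\,\mathrm{id}$, where $\gamma=\gamma_1+\nu\|w\|_1$ for $k=1$, $\gamma=\gamma_2$ for $k=K$, and $\gamma=\gamma_1+\gamma_2$ otherwise.

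All these one-ports are realizable by the choice of $\psi_0$ and $\psi_1$.

Define $z_0:=-\nu(\langle w,u\rangle+b)$ and $y_0:=\kappa z_K$. The component of $F$ at $z_k$, divided by $Q^{M+1}$, is
$$
\varphi(z_k)+z_{k-1}+e_2(z_{k-1},z_k)+e_1(z_k,z_{k+1}).\tag{9}
$$
The term $e_2$ is absent for $k=1$, and $e_1$ is replaced by $\kappa(z_K-y_1)/Q$ for $k=K$. The component at $y_l$, divided by $Q^{M+1-l}$, is
$$
\lambda(y_l)-y_{l-1}+(y_l-y_{l+1})/Q,\tag{10}
$$
where the last term is absent for $l=M$.

*Step 4: a global bound.* Let $m$ be the largest modulus among $z_1,\dots,z_K,y_1,\dots,y_M$. Suppose that $m\ge X$, and consider a node attaining it. By (7), the first term of (9) or (10) has modulus at least $(2\Lambda+3)m$. The other terms total at most $(2\Lambda+2)m+|z_0|$.

The whole expression has modulus at most $(|F_y|+\|F_z\|_\infty)/Q$, and $|z_0|\le(1+\|u\|_\infty)/Q$. In all cases, therefore,
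$$
m\le\max\{X,\Theta/Q\}\le X\Theta.
$$
This proves the bound on the internal nodes. It also gives $\omega w_j|u_j-z_1|\le\delta\Theta$, which is the bound on the input currents.

If $\Theta>\Theta_0$, then $|y|+p\le2X+\Theta/Q\le\delta\Theta$, and (6) holds. From now on, assume $\Theta\le\Theta_0$. Then $m\le X$.

*Step 5: the chain.* The couplers operate in their accurate range. Also, $\|F_z\|_\infty\le\delta_0t_0/2$ and $2X/Q\le\delta_0t_K/2$. With $z_{K+1}:=0$, expression (9) gives
$$
|\varphi(z_k)+z_{k-1}|\le\delta_0\big(|z_{k-1}|+2|z_k|+|z_{k+1}|+t_k\big).
$$
We claim that $|z_{k+1}|\le16|z_k|+t_k$ for $1\le k\le K$. This is trivial for $k=K$. If it holds for $k$, then
$$
|\varphi(z_k)+z_{k-1}|\le\delta_0\big(|z_{k-1}|+18|z_k|+2t_k\big).\tag{11}
$$
By (8), it follows that
$$
(\tfrac18-18\delta_0)|z_k|\le(1+\delta_0)|z_{k-1}|+2\delta_0t_k.
$$
Since $\frac18-18\delta_0=0.08$, this implies the claim for $k-1$. Hence (11) holds for every $k$.

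Now suppose that $z_{k-1}\le-t_{k-1}=-t_k/2$. Then (11) gives
$$
\varphi(z_k)+18\delta_0|z_k|>0.49\,t_k.
$$
By (8), the left-hand side is nonpositive if $z_k\le0$, and at most $0.295\,t_k$ if $0\le z_k\le t_k$. Thus $z_k>t_k$. The same argument applies with all signs reversed.

If $|\langle w,u\rangle+b|\ge\delta$, then $|z_0|\ge t_0$, and induction gives
$$
|z_K|\ge t,\qquad\operatorname{sign}z_K=\sigma\operatorname{sign}(\langle w,u\rangle+b).\tag{12}
$$

*Step 6: the limiter.* By (10), $|\lambda(y_l)-y_{l-1}|\le(2X+\Theta_0)/Q$. Since $\lambda^{-1}$ is $8$-Lipschitz,
$$
|y-\lambda^{-M}(y_0)|\le8^{M+1}(2X+\Theta_0)/Q\le\delta/2.
$$
We have $|y_0|\le\kappa X=p$, so $\lambda^{-M}(y_0)\in[-p,p]$. When (12) holds, $\lambda^{-M}(y_0)$ lies within $\delta/2$ of $p\operatorname{sign}z_K$, by the choice of $M$. This proves (6). ∎

### 4.3. The completeness criterion

**Definition 4.4.** A library is *complete* if the following holds for every $n$, every compact $\mathcal K\subset\mathbb R^n$, every continuous $\Phi:\mathcal K\to\mathbb R^n$ and every $\epsilon>0$. There is a circuit with nodes $(x,z)$ such that
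$$
x\in\mathcal K,\quad F_z(x,z)=0\quad\Longrightarrow\quad\|F_x(x,z)-\Phi(x)\|_\infty\le\epsilon.
$$

An internal operating point $z$ exists for each $x$, by (3). It need not be unique, but every such point must produce the required terminal currents.

**Theorem 4.5.** A library is complete if and only if it is neither monotone nor reciprocal.

*Proof. Necessity.* If $\mathcal L$ is monotone, the terminal currents at internal operating points depend monotonically on $x$. They cannot approximate $-\mathrm{id}$ on $[-1,1]$.

If $\mathcal L$ is reciprocal, then $F=\nabla P$, and $P$ is coercive by (3). Let $V(x)=\min_zP(x,z)$. At a minimizer $z$ we have $F_z(x,z)=0$ and
$$
V(x')\le V(x)+\langle F_x(x,z),x'-x\rangle+\tfrac12\operatorname{Lip}(F)\|x'-x\|^2.
$$
Suppose that the circuit approximates $\Phi(x)=(x_2,-x_1)$ within $\epsilon$ on the unit circle. Sum the inequality counterclockwise over inscribed polygons, and let their mesh tend to zero. This gives $0\le-2\pi+2\pi\sqrt2\,\epsilon$, so $\epsilon$ cannot be small.

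*Sufficiency, Step 1: reduction to threshold units.* Fix a component $\Phi_i$. By the Stone–Weierstrass theorem, it is uniformly approximated by finite sums of terms $\pm A\exp\langle w,x\rangle$, with $A>0$ and $w\in(0,\infty)^n$.

Let $c>0$, and take $N$ with $2cN\ge\max_{\mathcal K}A\exp\langle w,x\rangle$. For small $\delta$, every element of
$$
\sum_{k=1}^Nc\Big(1+\operatorname{Sgn}_\delta\big(\langle w,x\rangle-\log(2ck/A)\big)\Big)
$$
is within $4c$ of $A\exp\langle w,x\rangle$, because at most one summand is set-valued. The constant $1$ is itself a threshold unit with a large offset.

We may therefore fix $c\in(0,p]$ and finitely many triples $(w,b,\sigma)$ with the following property. For all small $\delta$ and all $x\in\mathcal K$, every element of
$$
\sum_{(w,b,\sigma)}c\,\sigma\operatorname{Sgn}_\delta(\langle w,x\rangle+b)\tag{13}
$$
is within $\epsilon/2$ of $\Phi_i(x)$.

*Step 2: a controlled current source.* The level $p$ may be far smaller than the terminal voltages, so we stack comparators in series. For each triple, take nodes $o_1,\dots,o_H$, and let $o_0$ be the ground.

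The first comparator has parameters $(w,b,-\sigma)$, inputs $x$ and output $o_1$. For $l\ge2$, the $l$th has parameters $(1,0,-1)$, input $o_{l-2}$ and output $o_l$, and uses $o_{l-1}$ as its ground. All have accuracy $\delta\le\frac16$. Connect terminal $i$ to $o_H$ by a conductance $c/(Hp)$, which carries the current
$$
I=c\,(x_i-o_H)/(Hp).
$$

Consider any internal operating point. Let $D=\max_{\mathcal K}\|x\|_\infty$, and let $\Theta_*$ be the largest value of $\Theta$ in the stack. By (6), $|o_l-o_{l-1}|\le p+\delta\Theta_*$. Hence $|I|$ and all input voltages are at most $D+p+\delta\Theta_*$.

Sum Kirchhoff's current law over $o_l$ and all nodes above it in the stack. This shows that the output current of the $l$th comparator is $I$ plus the input current of the next one, if there is one. Consequently,
$$
\Theta_*\le1+2(D+p)+3\delta\Theta_*,
$$
so $\Theta_*\le2+4(D+p)$, independently of $H$ and $\delta$.

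Thus each difference $o_l-o_{l-1}$ is within $O(\delta)$ of $[-p,p]$. Suppose that $|\langle w,x\rangle+b|\ge\delta$. The input voltage of the $l$th comparator is $-(o_{l-1}-o_{l-2})$ for $l\ge2$. For small $\delta$, induction therefore shows that each difference is within $O(\delta)$ of $-\sigma p\operatorname{sign}(\langle w,x\rangle+b)$.

In either case, $I$ is within $O(\delta+1/H)$ of the corresponding summand in (13). The comparator inputs draw an additional current $O(\delta)$ from the terminals. The number of triples is fixed, so large $H$ and small $\delta$ give the result. ∎

## 5. Complexity of operating points

### 5.1. Background on total search problems

For a fixed library, the problem $\mathrm{OP}(\mathcal L)$ takes as input a circuit with rational parameters and a rational $\epsilon>0$, written in binary. It asks for a point $x$ with $\|F(x)\|_\infty\le\epsilon$. For the upper bounds, we assume that the elements, and their potentials when they are reciprocal, can be evaluated in time polynomial in the input length and the number of digits. Membership in a class means polynomial-time reducibility to a problem in it.

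The class PPAD captures the computation of approximate Brouwer fixed points [20], and PLS captures discrete local search. Their intersection is CLS, which captures gradient descent [21]. None of these classes is believed to admit polynomial-time algorithms. We use two known hardness results.

**Proposition 5.1.**

(i) ([19]) Given a rational symmetric matrix $A$, a rational vector $q$ and $\epsilon>0$ in binary, it is CLS-hard to find an $\epsilon$-KKT point on $[0,1]^n$. This is a point $x$ of the box at which $-(Ax+q)$ is within $\ell_\infty$ distance $\epsilon$ of the normal cone.

(ii) ([22, Cor. 2.3]) Consider variables with values in $\{0,1,\bot\}$, each the output of exactly one gate and an input of exactly one gate. Each gate involves distinct variables and has one of the following types.

- NOT: a Boolean input forces the opposite output.
- NOR: two inputs $0$ force the output $1$, and any input $1$ forces the output $0$.
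- PURIFY: there is one input and there are two outputs. At least one output is Boolean, and a Boolean input is copied to both.

Finding an assignment that satisfies all gates is PPAD-hard.

### 5.2. Classification

**Theorem 5.2.** Let $\mathcal L$ be a library.

(i) If $\mathcal L$ is monotone, then $\mathrm{OP}(\mathcal L)$ is solvable in polynomial time.

(ii) If $\mathcal L$ is reciprocal, then $\mathrm{OP}(\mathcal L)$ is in CLS. It is solvable in polynomial time when the parameters and $\epsilon$ are written in unary. It is CLS-complete if $\mathcal L$ contains a nonmonotone element that is piecewise affine with finitely many pieces and rational data.

(iii) If $\mathcal L$ is neither monotone nor reciprocal, then $\mathrm{OP}(\mathcal L)$ is PPAD-complete. It remains so for a fixed $\epsilon>0$ and circuits of bounded degree whose parameters lie in a fixed finite set.

The upper bounds are standard. The new statements are the two hardness results.

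*Proof. Upper bounds.* Let $\ell$ bound the Lipschitz constant of $F$, and let $\mu>0$ be a lower bound on $\lambda_{\min}(W)$. By (3), there is $\varrho$ such that $\langle x,F(x)\rangle\ge\|x\|$ whenever $\|x\|\ge\varrho$. We can take $\ell$, $1/\mu$ and $\varrho$ polynomial in the number of components and in the magnitudes of the sources, conductances and resistances.

Let $\Pi$ be the projection onto $[-\varrho,\varrho]^n$. Suppose that $x'=\Pi(x-F(x))$ satisfies $\|x'-x\|\le\delta<1/(1+\ell)$. If $x'$ were on the boundary, the projection inequality would give $\langle x',F(x')\rangle\le(1+\ell)\delta\|x'\|$, which is impossible. Hence $\|F(x)\|\le\delta$. This reduces $\mathrm{OP}(\mathcal L)$ to an approximate Brouwer problem, so it lies in PPAD.

If $F=\nabla P$ and $\|F(x)\|\ge\epsilon/2$, the step $x\mapsto x-F(x)/\ell$ decreases $P$ by at least $\epsilon^2/(8\ell)$. Outside the ball of radius $\varrho$, the function $P$ increases along rays at rate at least $1$. Thus $P(0)-\min P$ and the radius of $\{P\le P(0)+1\}$ are polynomial in $\ell$, $\varrho$ and $\|F(0)\|$. Rounding the steps to a fine grid gives both membership in PLS and the bound for unary input.

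If $F$ is monotone, let $x^*$ be its zero. Then $\langle F(x),x-x^*\rangle\ge\mu\|F(x)\|^2/\ell^2$. Whenever $\|F(x)\|\ge\epsilon/2$, the halfspace $\{y:\langle F(x),y-x\rangle\le0\}$ therefore contains the ball of radius $\mu\epsilon/(2\ell^2)$ about $x^*$. The ellipsoid method proves (i), as in [23].

*Hardness in (ii).* Apply the construction of Theorem 3.2 to the piecewise affine element. All parameters can be chosen rational. The bias $a$ can be taken inside a piece. For $(x^\circ,o)$, note that $H$ is affine on a rational polyhedron whose slice at $o$ has interior in $\mathbb R^S$ and carries a negative determinant. Any rational point in the relative interior of that polyhedron will do.

The resulting one-port $f$ is piecewise affine with rational data. Let $-g<0$ be its smallest slope. Then $h=f+g\,\mathrm{id}$ is constant on some maximal interval $[a-d,a+d]$, which is bounded by (1). Define $\psi$ by (4) with $N=1$. It vanishes on $[-d,d]$, and $\psi(x)\ge\beta(x-d)$ for $x\ge d$ and some rational $\beta>0$. The odd function
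$$
\chi(x)=\psi(x+\tfrac34d)+\psi(x-\tfrac34d)
$$
vanishes on $[-\frac d4,\frac d4]$ and satisfies $\chi(x)\ge\beta(x-\frac d4)$ for $x\ge\frac d4$.

Transform an instance of Proposition 5.1(i) affinely to the box $\Omega=[-\frac d4,\frac d4]^n$. For $\eta>0$ with $\eta\|A\|_\infty\le2g$, the map
$$
\Phi_i(x)=\chi(x_i)+\sum_{j\ne i}\psi(x_i-x_j)+\eta(Ax+q)_i
$$
is realizable with $O(n^2)$ components. Indeed, connect $\psi-\eta A_{ij}\mathrm{id}$ between nodes $i$ and $j$. Connect $\chi+\eta(\sum_jA_{ij})\mathrm{id}$ and a current source from node $i$ to ground.

By Proposition 2.4(i), an accuracy $\eta\epsilon/(Cn)$ in the underlying circuit, with $C$ fixed, ensures $\|\Phi(x)\|_\infty\le\eta\epsilon$. At a coordinate attaining $m=\|x\|_\infty$, each nonlinear term is zero or has the sign of $x_i$. Therefore
$$
\beta(m-\tfrac d4)\le\eta\big(\|A\|_\infty m+\|q\|_\infty+\epsilon\big).
$$
A choice of $\eta$ with polynomial bit length makes
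$$
m-\tfrac d4\le\min\{\tfrac d4,\ \epsilon/(1+\|A\|_\infty)\}.
$$
Then all terms $\psi(x_i-x_j)$ vanish. Let $\hat x$ be the projection of $x$ onto $\Omega$. The vector $(\chi(x_i)/\eta)_i$ lies in the normal cone at $\hat x$, and is within $2\epsilon$ of $-(A\hat x+q)$. Hence $\hat x$ is a $2\epsilon$-KKT point.

*Hardness in (iii).* Given an instance of Proposition 5.1(ii), represent each variable $v$ by the output $y_v$ of a comparator, according to the following table.

| Gate | Argument $\langle w,u\rangle+b$ | $\sigma$ |
|---|---|---|
| NOT of $v$ | $y_v$ | $-1$ |
| NOR of $v,v'$ | $y_v+y_{v'}+p$ | $-1$ |
| The two outputs of PURIFY of $v$ | $y_v+p/2$ and $y_v-p/2$ | $+1$ |

Use the accuracy $\delta=p/(20(2+p))<\frac16$. There are four comparator types, so they have a common constant $C$ in (6).

For arbitrary potentials $x$, let $r=\|F(x)\|_\infty$, and let $\Theta_*$ be the largest value of $\Theta$. Each output feeds at most two comparators. Its current is thus at most $r+2\delta\Theta_*$, and its voltage is at most $p+\delta\Theta_*$, in modulus. It follows that
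$$
\Theta_*\le2\big(1+p+(1+C)r\big),\qquad\|x\|_\infty\le C'(1+r),\tag{14}
$$
with $C'$ independent of the instance.

Suppose that $r\le1/(1+C)$. Then $\delta\Theta_*\le p/10$. Fix a rational $\tau\in[0.8p,0.9p]$. Assign the value $1$ if $y_v\ge\tau$, the value $0$ if $y_v\le-\tau$, and $\bot$ otherwise. All outputs have modulus at most $1.1p$, and an argument of modulus at least $\delta$ gives the corresponding Boolean output.

This settles the NOT gates. The argument of a NOR gate is at most $-0.6p$ if both inputs are $0$, and at least $0.7p$ if one input is $1$. For PURIFY, one argument always has modulus at least $p/2$. If its input is Boolean, both arguments have the right sign and modulus at least $0.3p$. Thus all gates are satisfied.

Finally, the circuits have bounded degree and use finitely many real parameters. For any $\epsilon>0$, replacing these by fixed nearby rationals gives a nodal map $\tilde F$ with
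$$
\|\tilde F(x)-F(x)\|_\infty\le\epsilon(1+\|x\|_\infty)
$$
for every instance. If $\|\tilde F(x)\|_\infty\le\epsilon$, then (14) gives $r\le\epsilon(2+C'(1+r))$. For a sufficiently small fixed $\epsilon$, this implies $r\le1/(1+C)$. ∎

### 5.3. Examples

We now return to the devices and operator classes of [6]. Device parameters are taken to be rational in complexity statements.

**Example 5.3 (Ebers–Moll transistor).** Let
$$
T_{\rm NPN}=R\circ(T_{\rm D}\times T_{\rm D}),\qquad R=\begin{pmatrix}1&-\alpha_R\\-\alpha_F&1\end{pmatrix},
$$
where $\alpha_F\in(0,1)$, $\alpha_R\in[0,1)$, and $T_{\rm D}$ is the ideal or the Shockley diode. Adding lead resistances $r>0$ gives $T^r=(T_{\rm NPN}^{-1}+r\,\mathrm{id})^{-1}$. We verify that $T^r$ is an element that is neither monotone nor reciprocal.

The map $D=(T_{\rm D}^{-1}+r\,\mathrm{id})^{-1}$ is nondecreasing and $1/r$-Lipschitz. For junction voltages $v$ and diode currents $u$, put $\xi=v+ru$, so that $u=D(\xi)$ componentwise. The terminal voltages are $\xi+r(R-I)D(\xi)$. This is the identity plus a contraction, so it has a Lipschitz inverse. Hence $T^r$ is everywhere defined and Lipschitz.

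For passivity, note that $v_ku_k\ge0$, so $v_1u_2$ and $v_2u_1$ cannot have opposite signs. By monotonicity, their sum is at most $v_1u_1+v_2u_2$. Therefore $\langle v,Ru\rangle\ge0$, which gives (1).

The derivative $D'$ takes a positive value $d$ as well as values arbitrarily close to $0$. Thus $T^r$ has Jacobians equal or arbitrarily close to
$$
d\begin{pmatrix}1&0\\-\alpha_F&0\end{pmatrix},
$$
which is neither symmetric nor positive semidefinite.

Consequently, for **every** $\alpha_F\in(0,1)$, the library $\{T^r\}$ is complete and $\mathrm{OP}(\{T^r\})$ is PPAD-complete. Its circuits consist only of transistors, resistors and sources.

**Example 5.4 (Tunnel diode).** The piecewise linear tunnel diode of [6] satisfies (1) and is nonmonotone. Like every two-terminal element, it is reciprocal. It is therefore not complete, and its operating point problem is CLS-complete. Adding any nonreciprocal element, even a linear and strongly monotone one, makes the library complete and the problem PPAD-complete.

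Recall that $\mathcal B_\theta$ consists of the operators whose input and output increments form an angle of at most $\theta$. The class $\mathcal S_{\mu,\rho}$ is defined by $\langle\Delta x,\Delta u\rangle\ge\mu\|\Delta x\|^2+\rho\|\Delta u\|^2$. These classes contain only monotone operators when $\theta\le\frac\pi2$ and when $\mu,\rho\ge0$, respectively. All other cases are hard.

**Corollary 5.5.** Let $\mathcal A=\mathcal B_\theta$ with $\theta>\frac\pi2$, or $\mathcal A=\mathcal S_{\mu,\rho}$ with $\min\{\mu,\rho\}<0$. Then $\mathcal A$ contains a piecewise affine element $T$ such that $\{T\}$ is complete and $\mathrm{OP}(\{T\})$ is PPAD-complete.

*Proof.* Take ideal diodes. By [6], $T_{\rm NPN}$ is angle-bounded with angle $\frac\pi2+\arctan\max\{\alpha_F,\alpha_R\}$. Neither inversion nor addition of $r\,\mathrm{id}$ increases the angle. Hence $T^r\in\mathcal B_\theta$ for sufficiently small positive current ratios.

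For small $c>0$, the element $U=T^r+c\,\mathrm{id}$ is still nonmonotone and nonreciprocal. Its SRG is bounded and lies in the sector $c+\{z:|\arg z|\le\frac{3\pi}4\}$. Thus the incremental gains of $U$ lie in a compact subset of $(0,\infty)$. It follows that $\eta U$ satisfies the inequality defining $\mathcal S_{\mu,\rho}$ for small $\eta>0$ if $\mu<0$, and for large $\eta$ if $\rho<0$. Theorems 4.5 and 5.2 now apply. ∎

Unless PPAD admits polynomial-time algorithms, no splitting method can therefore solve all circuits over one of these classes in polynomial time. Some condition relating the elements to the network around them, such as those imposed in [6, 7], is unavoidable.

## 6. Conclusion

We showed that monotonicity of the elements is necessary for uniqueness in all topologies, and that monotonicity and reciprocity are the only obstructions to approximating every multiport. The same two properties separate polynomial-time, CLS and PPAD behavior of the operating point problem. The tunnel diode and the Ebers–Moll transistor represent the two hard cases.

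The constructions use floating sources and many components, and they concern static behavior only. Three questions remain open: CLS-hardness for smooth reciprocal elements, the treatment of current-controlled negative resistances, and the complexity of transistor circuits without the feedback structure of [10].
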